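\documentclass[a4paper,USenglish,cleveref,autoref,thm-restate]{lipics-v2021}
\usepackage{mathtools}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\automaton}{\mathcal{A}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\player}{\mathcal{P}}
\newcommand{\machine}{\mathcal{C}}
\newcommand{\DW}{\mathsf{DW}}
\newcommand{\EW}{\mathsf{EW}}
\newcommand{\Wpar}{W_{\mathsf{par}}}
\newcommand{\Wimp}{W_{\mathsf{imp}}}
\newcommand{\Wend}{W_{\mathsf{end}}}
\newcommand{\rd}{\mathsf{r}}
\newcommand{\wt}{\mathsf{w}}

\title{Which Windows Can Be Watched in Real Time? A Trichotomy for Conjunctions of Regular Window Objectives with a Closing Color}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{A Trichotomy for Timed Window Objectives}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Timed and hybrid models}
\keywords{window objectives, timed games, timed automata, decidability}
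\nolinenumbers
\hideLIPIcs

\begin{document}
\maketitle

\begin{abstract}
Main, Randour and Sproston solved timed games with \emph{window parity} objectives by tracking windows with a deterministic timed automaton~\cite{MRS21}. We replace their notion of good window by an arbitrary stutter-invariant regular language $W$ of color sequences. We classify all such $W$ that have a \emph{closing color}, i.e., a color that makes any window containing it good, as priority $0$ does for parity.

For conjunctions of window objectives over a fixed such $W$, exactly one of three cases holds. (1)~Timed games are solvable in exponential time, and the existence of a satisfying path in a timed automaton is decidable in polynomial space. (2)~Games are undecidable, and the existence problem remains in polynomial space. (3)~Both problems are undecidable. The case can be computed from $W$, six conjuncts suffice for undecidability, and the classification is the same for direct and prefix-independent objectives. Moreover, games are decidable exactly when a deterministic timed automaton recognizes the objective, and existence is decidable exactly when a non-deterministic one with silent edges does. If the closing color is not required, we show that no computable classification exists for the direct objectives.
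\end{abstract}

\section{Introduction}

\subparagraph{Timed games and windows.}
In a \emph{timed game}~\cite{AlfaroFHMS03}, a system and its environment choose delays and actions in a timed automaton~\cite{AlurD94}. The \emph{window mechanism}~\cite{CDRR15,BHR16} specifies the goal of the system locally: a window of fixed size slides along the play, and its content must always be good. Main, Randour and Sproston brought this mechanism to real time~\cite{MRS21}. In their \emph{timed window parity objective}, a window is good if the smallest priority in one of its prefixes is even. They proved that timed games with conjunctions of such objectives are \textsf{EXPTIME}-complete, as they are in discrete time.

A real-time window can contain arbitrarily many transitions, so finitely many clocks cannot record it. The algorithm of~\cite{MRS21} avoids this obstacle through a special feature of parity, the \emph{inductive property}, which allows a deterministic timed automaton to follow a single window at a time.

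\subparagraph{Window conditions.}
Parity is one of many ways to judge a window. One may constrain the set of modes visited in it, or their order, or require a guarantee only in windows that meet an assumption. In discrete time, every such requirement yields a finite game, since a window of fixed size has finitely many possible contents. In real time, two questions arise. \emph{For which notions of good window can timed games be solved? Can they ever be solved when no deterministic timed automaton tracks the windows?}

We keep the model and the sliding mechanism of~\cite{MRS21} unchanged, and let the good windows be given by any stutter-invariant regular language $W$, which we call a \emph{window condition}. We assume that $W$ has a \emph{closing color}: a color $\top$ such that every word containing $\top$ is in $W$. For parity this is priority $0$. Any condition can be extended with such a color, which then marks the periods in which the requirement is suspended.

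\subparagraph{Contributions.}
We answer both questions for conjunctions of objectives over any fixed window condition with a closing color. We treat \emph{realizability} in timed games and its one-player counterpart, the \emph{existence} of a satisfying time-divergent path in a timed automaton. From the syntactic monoid of $W$ we build a finite graph, and we define two properties of its strongly connected components, \emph{stability} and the weaker \emph{rectangularity} (Definition~\ref{def:criteria}). Both can be checked in time polynomial in the size of the monoid. They determine the following trichotomy (Theorem~\ref{thm:main}).

\begin{center}
\begin{tabular}{llll}
\hline
$W$ (with a closing color) & Recognizing automata & Realizability & Existence\\
\hline
stable & deterministic & in \textsf{EXPTIME} & in \textsf{PSPACE}\\
rectangular, not stable & non-deterministic only & undecidable & in \textsf{PSPACE}\\
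not rectangular & none & undecidable & undecidable\\
\hline
\end{tabular}
\end{center}

The table holds for both direct and prefix-independent objectives. The upper bounds do not need the closing color. The undecidability results hold with six conjuncts of window size $3$; we do not classify the problems restricted to five conjuncts or fewer.

Within this family, the method of~\cite{MRS21} is therefore \emph{complete}: if any algorithm solves the games, then so does a product with deterministic timed automata, in exponential time. The boundary passes close to window parity itself. A disjunction of window parity conditions over the same window is stable, whereas an implication between two of them is in the second row (Example~\ref{ex:imp}). Finally, some assumption on $W$ is unavoidable: over all window conditions, no algorithm can tell which ones have decidable problems for the direct objectives (Proposition~\ref{prop:meta}).

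\subparagraph{Comparison.}
Timed synthesis is known to be undecidable for specifications given by non-deterministic timed automata~\cite{DM02}, even with one clock~\cite{LLPP26}, and for the logics MTL, MITL and ECL~\cite{BBC06,DGRR09,BEGHMS16}. These results concern whole formalisms, and their reductions are free to design the specification. Here the condition $W$ is imposed, and all we know is that it fails an algebraic test. We show that any such failure lets a game carry an unbounded integer, without error, from one round to the next. On the positive side, Maler et al.\ determinize bounded-response specifications by assuming a bound on the number of events per time unit~\cite{MNP07}. We make no such assumption. Whether a given timed automaton is equivalent to a deterministic one is undecidable~\cite{Finkel06}, so it is notable that the corresponding question is decidable for our objectives.

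\subparagraph{Outline.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:windows} defines the objectives and the two criteria. Section~\ref{sec:monitors} builds timed automata for stable and for rectangular conditions. Section~\ref{sec:reduction} proves undecidability when the criteria fail. Section~\ref{sec:complexity} gives the algorithms, discusses the closing color and states the classification.

\subparagraph{Related work.}
Bounded window parity objectives in timed games are solved in~\cite{MRS22}. Objectives that judge the entire content of a window appear in discrete time in~\cite{BFKN16}. Ganardi et al.\ classify regular languages by the space needed to query them over a sliding window of a data stream~\cite{GHL16,GHKLM18}. That work suggested looking for a classification, although it involves neither timed automata nor games. The contrast between deterministic and non-deterministic tracking of real-time properties is studied for MITL in~\cite{MNP05}.

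We borrow three ideas. Guessing a bounded number of time points per time unit comes from the translation of MITL to timed automata~\cite{AFH96}. Encoding a counter by events that are repeated after a fixed delay goes back to~\cite{AlurD94}. Letting the environment check a simulation at a moment of its choice is used in~\cite{BBC06,DGRR09}.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{AlfaroFHMS03}, as presented in~\cite{MRS21}.

\subparagraph*{Timed automata.}
A \emph{timed automaton} (TA) has a finite set $L$ of locations, an initial location, a finite set $C$ of clocks, an invariant for each location, and finitely many edges. An edge carries a guard, an action and a set of clocks to reset. Guards and invariants are conjunctions of comparisons of clocks with natural numbers. Edges with the same source and action have disjoint guards. One clock $\gamma$ is never reset and gives the current \emph{time}.

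A \emph{state} is a location with a clock valuation. In the initial state all clocks are zero. A \emph{move} $(d,\alpha)$ waits $d\geq 0$ time units within the invariant and then takes an enabled edge with action $\alpha$. A \emph{delay move} $(d,\bot)$ only waits. Zero delays are allowed. A \emph{path} is an infinite sequence of states linked by moves, starting in the initial state. It is \emph{time-divergent} if time is unbounded along it.

\subparagraph*{Timed games.}
A \emph{timed game} (TG) is a TA whose actions are divided between players $\player_1$ and $\player_2$. At each step, each player proposes an enabled move, which is a delay move or uses one of that player's actions. The move with the smaller delay is executed, and either may be executed in a tie. A \emph{play} records the states and the proposed moves. Player $\player_1$ is \emph{responsible} for a step if its delay is at most that of $\player_2$ and its move leads to the next state of the play.

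A \emph{strategy} of $\player_1$ maps finite plays to moves, and its \emph{outcomes} are the infinite plays from the initial state that are consistent with it. It is \emph{winning} for an objective if every time-divergent outcome satisfies the objective and, in every other outcome, $\player_1$ is responsible for finitely many steps. Objectives thus only need to be defined on time-divergent plays.

We say that $\player_2$ \emph{stays passive} when it answers each move $(d,\alpha)$ with $(d,\bot)$ and the move of $\player_1$ is executed. Then $\player_1$ is responsible for every step. Hence an outcome of a winning strategy in which $\player_2$ eventually stays passive is time-divergent.

\begin{theorem}[\cite{AlfaroFHMS03}, in the form stated in~\cite{MRS21}]\label{thm:known}
Let the objective of a TG be given by a deterministic parity automaton that reads locations and has $q$ states and $2m$ priorities. The existence of a winning strategy for $\player_1$ can be decided in time
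$\mathcal{O}\big((|L|^2\cdot|C|!\cdot 2^{|C|}\cdot\prod_{x\in C}(2c_x+1)\cdot q\cdot m)^{m+2}\big)$,
where $c_x$ is the largest constant compared with clock $x$.
\end{theorem}

\subparagraph*{Syntactic monoids.}
For a regular language $W\subseteq\Gamma^+$, we write $h\colon\Gamma^*\to M$ for the morphism onto its syntactic monoid, and we set $F=h(W)$. The monoid $M$ is finite and computable, and $W=h^{-1}(F)$. We call $h(w)$ the \emph{value} of $w$. For $x,x'\in M$, we write $x\sim x'$ if $xz\in F\Leftrightarrow x'z\in F$ for all $z\in M$. This equivalence is preserved by multiplication on the right.

\subparagraph*{Counter machines.}
A \emph{counter machine} has finitely many control states and finitely many counters over $\IN$. Each transition increments a counter, decrements a non-zero counter, or tests that a counter is zero. The machine is \emph{immortal} if it has an infinite run from some configuration, with no restriction on the control state or counter values of that configuration. Immortality is undecidable~\cite{BBKPT01}.

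\section{Window objectives}\label{sec:windows}

We define the objectives, describe how windows succeed one another, and then abstract this succession into a finite graph. Definitions are given for plays and apply to paths as well.

\subsection{Definitions}

\subparagraph{Good windows.}
Let $\Gamma$ be a finite set of \emph{colors}. A \emph{window condition} is a regular language $W\subseteq\Gamma^+$ that is \emph{stutter-invariant}: $uav\in W$ if and only if $uaav\in W$, for all $u,v\in\Gamma^*$ and $a\in\Gamma$. Equivalently, $h(a)h(a)=h(a)$ for each color $a$. This ensures that splitting a delay in two has no effect. A color $\top$ is \emph{closing} if $\Gamma^*\top\Gamma^*\subseteq W$.

Fix a coloring $p\colon L\to\Gamma$ and a size $\lambda\in\IN\setminus\{0\}$. Consider a time-divergent play whose $n$th state has location $\ell_n$ and time $\theta_n$. For each $n$ and each $t\in[\theta_n,\theta_{n+1}]$, a window is \emph{opened} at position $n$ and time $t$. Its \emph{content} is $p(\ell_n)\ldots p(\ell_j)$, where $j$ is the largest index with $\theta_j<t+\lambda$. The window is \emph{good} if its content is in $W$, and \emph{bad} otherwise. Its \emph{value} is the value of its content.

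\subparagraph{Objectives.}
The \emph{direct window objective} $\DW(W,p,\lambda)$ requires all windows to be good. The \emph{prefix-independent window objective} $\EW(W,p,\lambda)$ requires all windows opened after some time to be good.

Let the colors be priorities $0,\ldots,d-1$, and let $\Wpar$ be the set of words with a non-empty prefix whose smallest priority is even. This is a window condition with closing color $0$. On time-divergent plays, $\DW(\Wpar,p,\lambda)$ and $\EW(\Wpar,p,\lambda)$ are exactly the objectives $\mathsf{DTW}(p,\lambda)$ and $\mathsf{TW}(p,\lambda)$ of~\cite{MRS21}.

\subparagraph{Decision problems.}
Fix $W$. An instance with $k\geq1$ \emph{dimensions} gives colorings $p_1,\ldots,p_k$ and sizes $\lambda_1,\ldots,\lambda_k$ in binary. Its objective is $\bigcap_i\DW(W,p_i,\lambda_i)$ in the direct variant and $\bigcap_i\EW(W,p_i,\lambda_i)$ in the prefix-independent variant. The \emph{realizability problem for $W$} asks whether $\player_1$ has a winning strategy in a given TG. The \emph{existence problem for $W$} asks whether some time-divergent path of a given TA satisfies the objective.

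\subsection{Properties of windows}

Merge consecutive positions of the same color in a time-divergent play, and keep the time at which each merged group begins. This gives the \emph{trace} $(a_0,t_0)(a_1,t_1)\ldots$ of the play, with $a_n\neq a_{n+1}$ and $0=t_0\leq t_1\leq\cdots$. A trace is either finite or has unbounded times. If $j$ is its last index, we set $t_{j+1}=\infty$.

By stutter invariance, both objectives depend only on the trace. We identify a window with the pair $(n,j)$ of its first and last indices in the trace. Thus $(n,j)$ is a window if $t_j<t+\lambda\leq t_{j+1}$ for some real $t\in[t_n,t_{n+1}]$. Let $f(t)$ be the largest $n$ with $t_n\leq t-\lambda$, and let $f(t)=-1$ if $t<\lambda$.

As a window slides, it either loses its first color or gains colors at its end. The next lemma makes this precise.

\begin{lemma}\label{lem:staircase}
The pair $(n,j)$ is a window if and only if $t_j<t_{j+1}$ and $\max\{0,f(t_j)\}\leq n\leq f(t_{j+1})$. List the windows by increasing $j$ and then by increasing $n$. The first has $n=0$, and the successor of $(n,j)$, if any, is either $(n+1,j)$ or $(n,j')$ with $j'>j$ and $t_{j'}=t_{j+1}$.
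\end{lemma}
\begin{proof}
The intervals $[t_n,t_{n+1}]$ and $(t_j-\lambda,t_{j+1}-\lambda]$ meet if and only if $t_j<t_{j+1}$, $t_{n+1}>t_j-\lambda$ and $t_n\leq t_{j+1}-\lambda$. This gives the first claim. The least $j$ with $t_{j+1}\geq\lambda$ has $f(t_j)=-1$, so the list starts with $n=0$. If $j<j'$ are consecutive among the indices of positive duration, then $t_{j'}=t_{j+1}$. The range of $n$ for $j'$ therefore starts where the range for $j$ ends.
\end{proof}

This order is also the order in which windows are opened.

\subsection{Stable and rectangular conditions}

Consider the windows that contain a fixed index $i$. Each splits into an old part, up to $i$, and a new part, after $i$. The old part shrinks and the new part grows as the window slides. The following graph records how their values can evolve while the window remains good.

\begin{definition}\label{def:criteria}
The \emph{window graph} of $W$ has as vertices the pairs $(x,y)\in h(\Gamma^+)\times M$ with $xy\in F$. It has the following edges, whenever both endpoints are vertices:
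\begin{itemize}
\item \emph{drop edges} $(h(a)x,y)\to(x,y)$, for $a\in\Gamma$;
\item \emph{append edges} $(x,y)\to(x,yz)$, for $z\in M$.
\end{itemize}
The condition $W$ is \emph{rectangular} if $x'y\in F$ for all vertices $(x,y)$ and $(x',y')$ in the same strongly connected component (SCC). It is \emph{stable} if, for all such vertices and all $z\in M$,
\[xyz\in F\implies x'yz\in F.\]
\end{definition}

Taking $z=1$ shows that stability implies rectangularity. Both properties can be checked in time polynomial in $|M|$. Informally, rectangularity says that the two parts of a window can vary independently within an SCC. Stability says that no continuation can detect the variations of the old part.

\begin{lemma}\label{lem:walk}
Consider consecutive good windows $(n,j)$ that all satisfy $n\leq i\leq j$. The pairs $(h(a_n\ldots a_i),h(a_{i+1}\ldots a_j))$ form a walk in the window graph.
\end{lemma}
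\begin{proof}
The pairs are vertices because the windows are good. The two kinds of successor in Lemma~\ref{lem:staircase} give a drop edge and an append edge, respectively.
\end{proof}

All three classes contain simple conditions with a closing color.

\begin{example}[Stable]
Let $(x,y)$ and $(x',y')$ lie in one SCC, so that $x\in Mx'$, $x'\in Mx$ and $y\in y'M$. If $W\Gamma^*\subseteq W$, then $x'yz\in x'y'M\subseteq F$, so $W$ is stable. This covers $\Wpar$ and, over tuples of priorities, all positive Boolean combinations of window parity conditions. If membership in $W$ depends only on the set of colors that occur, then $M$ is commutative and idempotent. Hence $x=xx'=x'$, and $W$ is again stable.
\end{example}

\begin{example}[Rectangular, not stable]\label{ex:imp}
Let $\Gamma=\{0,1,2\}^2$. A word is in $\Wimp$ if its first projection is not in $\Wpar$ or its second projection is. The color $(0,0)$ is closing.

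Let $(x,y)$ and $(x',y')$ lie in one SCC, with $y=y'h(u)$ and $y'=yh(v)$. Let $w$ have value $x'y'$. The words $w(uv)^n$ and $w(uv)^nu$ have values $x'y'$ and $x'y$. As a word is extended, each projection can enter $\Wpar$ but never leave it. So for large $n$ both words are good or both are bad. Hence $x'y\in F$, and $\Wimp$ is rectangular.

Now let $a=(1,2)$, $b=(1,1)$ and $c=(0,1)$. All words in $\{a,b\}^+$ are good. Choose $n\geq1$ such that $h(ab)^n$ is idempotent. Dropping letters from $(ab)^{2n}$ down to $(ab)^n$ gives a cycle with $y=1$. The word $(ab)^{2n}c$ is good and $b(ab)^{2n-1}c$ is bad, so $\Wimp$ is not stable.
\end{example}

\begin{example}[Not rectangular]\label{ex:end}
Let $\Wend$ be the set of words over $\{a,b,\top\}$ that contain $\top$, start with $b$, or end with $a$. The value of a word in $\{a,b\}^+$ depends only on its first and last letters. Writing words for their values, the window graph has the cycle $(ab,a)\to(b,a)\to(b,ab)\to(b,a)\to(ab,a)$. However, $ab\cdot ab\notin\Wend$.
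\end{example}

\section{Monitors}\label{sec:monitors}

In this section we encode the objectives in timed automata that read traces. No closing color is assumed. We take $\lambda=1$; multiplying all constants by $\lambda$ gives an automaton for size $\lambda$.

A \emph{monitor} is a timed automaton whose edges are labeled by colors or are silent, with no disjointness requirement on guards. It reads $a_n$ at time $t_n$, for $n=0,1,\ldots$ in order. We use two kinds.
\begin{itemize}
\item A \emph{deterministic monitor} has no invariants and no silent edges, and exactly one enabled edge per state and color. It accepts infinite traces by a parity condition on locations, and finite traces by a set of final locations.
\item A \emph{non-deterministic monitor} accepts a trace if some time-divergent run reads exactly that trace and is in an accepting location at arbitrarily late times.
\end{itemize}

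\subsection{Stable conditions}

A naive monitor would store every index $n$ of the last time unit, with the value of the suffix starting at $n$ and a clock for its age. We store only boundedly many indices.

Once $a_j$ has been read, the \emph{type} of an index $1\leq n\leq j$ is the pair
\[(h(a_{n-1}\ldots a_j),\ h(a_n\ldots a_j)).\]
It describes what changes when the start of the window moves from $n-1$ to $n$. Suppose that many older stored indices have the same type as $n$. If the window slides past all of them and remains good, it traverses a cycle of the window graph. Stability then makes the change at $n$ undetectable, so $n$ can be forgotten. This observation takes the place of the inductive property of~\cite{MRS21}.

\begin{theorem}\label{thm:det}
If $W$ is stable, then its direct and prefix-independent objectives are recognized by deterministic monitors with $\mathcal{O}(|M|^3)$ clocks.
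\end{theorem}
\begin{proof}
\textbf{Construction.} Let $K=|M|+1$. After reading $a_j$, the monitor holds $a_j$, an ordered list of \emph{pending} indices, and at most one \emph{front} index. For each of these indices $n$ it stores the value $h(a_n\ldots a_j)$. For a pending index it also stores the type, if $n\geq1$, and uses a clock reset at time $t_n$. The numbers $n$ themselves are not stored. One more clock measures the time since the last letter.

After $a_0$, index $0$ is pending and there is no front. On reading $a_{j+1}$, the monitor proceeds as follows.
\begin{enumerate}
\item If $t_{j+1}>t_j$, the pending indices whose clock is at least $1$ \emph{expire}. The monitor raises an \emph{alarm} if the value of the front or of an expiring index is outside $F$. The expiring indices leave the list, and the last of them, if there is one, becomes the front.
\item It multiplies all stored values and types on the right by $h(a_{j+1})$, and adds $j+1$ to the list.
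\item For each type, it keeps the $K$ oldest pending indices of that type and \emph{discards} the others. Index $0$ has no type and is never discarded.
\end{enumerate}
At most $K|M|^2+1$ indices remain pending, so the monitor is finite and has $\mathcal{O}(|M|^3)$ clocks. At the end of a finite trace, step~1 is applied with $t_{j+1}=\infty$. Its result depends only on the location, which defines the final locations. For the direct objective, the monitor accepts if there is no alarm.

\textbf{Correctness.} Fix a trace, and let the procedure run on regardless of alarms. Let $e(n)$ be the largest index at most $n$ that is never discarded. After reading $a_j$, the pending indices are those $n$ with $f(t_j)<n\leq j$ that have not been discarded so far, and the front is $e(f(t_j))$ if $f(t_j)\geq0$. By Lemma~\ref{lem:staircase}, the values checked in step~1 are exactly the values $h(a_{e(n)}\ldots a_j)$ for the windows $(n,j)$. We claim that
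\begin{equation}\label{eq:claim}
h(a_{e(n)}\ldots a_j)\sim h(a_n\ldots a_j)\quad\text{if all windows before $(n,j)$ are good.}
\end{equation}
Given this claim, there is no alarm if all windows are good, and otherwise the first bad window causes an alarm.

All indices $l$ with $e(n)<l\leq n$ are discarded. It suffices to prove $h(a_{l-1}\ldots a_j)\sim h(a_l\ldots a_j)$ for each of them. Suppose that $l$ is discarded on reading $a_i$, when its type is $(x,x')$. At that point there are pending indices $1\leq l_1<\cdots<l_K<l$ of the same type, all greater than $f(t_i)$.

By Lemma~\ref{lem:staircase}, for each $s$ the list of windows contains a step from $(l_s-1,j_s)$ to $(l_s,j_s)$, and this step occurs before $(n,j)$. Since $f(t_i)<l_s\leq f(t_{j_s+1})$, we have $i\leq j_s\leq j$. The windows from $(l_1-1,j_1)$ to $(l_K,j_K)$ are therefore good and contain $i$. By Lemma~\ref{lem:walk}, they give a walk that traverses, in order, the edges
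\[(x,y_s)\to(x',y_s),\qquad y_s=h(a_{i+1}\ldots a_{j_s}),\qquad s=1,\ldots,K.\]
As $K>|M|$, we have $y_s=y_{s'}$ for some $s<s'$. So $(x,y_s)$ and $(x',y_s)$ lie in the same SCC. Stability, applied in both directions, gives $xy_s\sim x'y_s$. Multiplying on the right by $h(a_{j_s+1}\ldots a_j)$ gives $h(a_{l-1}\ldots a_j)\sim h(a_l\ldots a_j)$. This proves~\eqref{eq:claim}.

\textbf{Prefix-independent objective.} When an alarm is raised on reading $a_{j+1}$, the monitor restarts, treating $a_{j+1}$ as the first letter. It accepts an infinite trace if there are finitely many alarms. Each alarm witnesses a bad window opened since the previous restart, and any such bad window leads to an alarm. So there are finitely many alarms exactly when all sufficiently late windows are good. A finite trace is accepted if its last color, as a one-letter word, is in $W$.
\end{proof}

\subsection{Rectangular conditions}

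For a rectangular condition, the old and new parts of the windows can be checked separately as long as the walk stays in one SCC. The monitor therefore only needs to guess the few times at which the SCC changes.

\begin{theorem}\label{thm:nondet}
If $W$ is rectangular, then its direct and prefix-independent objectives are recognized by non-deterministic monitors with $\mathcal{O}(|M|^2)$ clocks.
\end{theorem}
\begin{proof}
Fix a trace and a \emph{block} $[b,b+1)$ with $b\in\IN$. Let $i$ be the last index with $t_i<b+1$. Every window opened in the block contains $i$. If it is opened at index $n$ and time $t$, its value is $x_ny(t)$, where $x_n=h(a_n\ldots a_i)$ and $y(t)$ is the value of the letters read during $[b+1,t+1)$.

A \emph{cut} is a set of at most $|M|^2$ points of the block, including $b$. Its \emph{cells} are these points and the open intervals that make up the rest of the block. For a cell $I$, let
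\[X_I=\{x_n\mid [t_n,t_{n+1}]\cap I\neq\varnothing\},\qquad Y_I=\{y(t)\mid t\in I\}.\]
The cut is \emph{valid} if $X_IY_I\subseteq F$ for every cell $I$.

If a valid cut exists, all windows opened in the block are good. Conversely, suppose that they are all good. By Lemma~\ref{lem:walk} they give a walk, which changes SCC fewer than $|M|^2$ times. Each change happens between two consecutive windows, at the time where the opening times of the first end and those of the second begin. Cut at these times and at $b$. If $I$ is a point, then $Y_I$ is a singleton, and every element of $X_IY_I$ is the value of a window. If $I$ is an open interval, all its windows give vertices of a single SCC, and rectangularity gives $X_IY_I\subseteq F$. So the cut is valid.

It remains to guess and check a cut for each block. The monitor takes a silent edge at each integer time and at each guessed point, and resets a separate clock for each point. It takes another silent edge when such a clock reaches $1$. Silent edges are taken before any letter read at the same instant. The clocks tell it which cell contains the current time, and which cell of the previous block contains the current time minus $1$. Two alternating sets of $|M|^2$ clocks suffice for this.

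During the block, the monitor keeps for each cell the set of values of the suffixes that start at an index meeting that cell. It multiplies these sets on the right by the value of each letter read. On reaching time $b+1$, they are the sets $X_I$. During the next block it keeps the value of the letters read since time $b+1$, which equals $y(t)$ on reaching time $t+1$. It checks that $X_Iy(t)\subseteq F$ for the cell $I$ containing $t$. Neither the current index nor this value changes between consecutive edges, so all updates and checks can be made on edges. A failed check blocks the run.

For the direct objective, all blocks are checked and all locations are accepting. For the prefix-independent objective, the monitor guesses the first block to check, and its locations are accepting from then on.
\end{proof}

\section{Reduction from counter machines}\label{sec:reduction}

For this section, fix a window condition $W$ that has a closing color $\top$ and is not stable. Fix vertices $(x,y)$ and $(x',y')$ in the same SCC and $z\in M$ such that
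\begin{equation}\label{eq:witness}
xyz\in F\qquad\text{and}\qquad x'yz\notin F.
\end{equation}
If $W$ is not rectangular, we choose them with $z=1$.

We use a cycle through the two vertices to store a number. To \emph{write} $n$, the play produces the letters that will be dropped during $n$ turns of the cycle. To \emph{read} the number one window length later, it produces the words appended along the cycle, and counts the turns. If reading keeps pace with writing, all windows are good. If the two counts differ, then at some moment the old part of a window has value $x'$ while its new part has value $y$. This window is bad if $z=1$, and otherwise $\player_2$ can make it bad by appending $z$.

With a single dimension, reading could overtake writing elsewhere on the cycle and avoid this moment. We prevent this by running three copies of the cycle, each a third of a turn ahead of the previous one.

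\subsection{Preparing the cycle}

We first stretch the cycle so that it spends more than a third of a turn at each of the two vertices.

\begin{lemma}\label{lem:cycle}
There are $m\geq1$, $\delta\in\IZ_{3m}\setminus\{0\}$, and $c_i\in\Gamma$, $x_i,y_i\in M$ for $i\in\IZ_{3m}$ such that:
\begin{enumerate}
\item $x_i=h(c_i)x_{i+1}$ and $y_{i+1}\in y_iM$ for all $i$;
\item $x_iy_i\in F$ and $x_{i+1}y_i\in F$ for all $i$;
\item $x_i=x$, $y_i=y$ and $x_{i+\delta}=x'$ for $i=0,\ldots,m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every vertex has a drop edge to itself, since $h(aw)=h(a)h(aw)$ by stutter invariance. Take a closed walk through $(x,y)$ and $(x',y')$, and let $m-2$ be its number of drop edges. Insert $m+1$ such loops at one visit of $(x,y)$, and $m+1$ at one visit of $(x',y')$. The walk now has $3m$ drop edges. Number them cyclically, starting with the loops inserted at $(x,y)$.

Append edges preserve the first component and multiply the second on the right. So the $i$th drop edge has the form $(x_i,y_i)\to(x_{i+1},y_i)$, and items~1 and~2 hold. Item~3 holds with $\delta$ the number of the first loop inserted at $(x',y')$.
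\end{proof}

Let $S=\{0,m,2m\}$. For an integer $\psi$, let $s(\psi)$ be the unique $s\in S$ with $(s+\psi)\bmod 3m\in\{0,\ldots,m-1\}$. Item~3 gives, for $s=s(\psi)$,
\begin{equation}\label{eq:shift}
y_{s+\psi}=y,\qquad x_{s+\psi}=x_{s+\psi+1}=x,\qquad x_{s+\psi+\delta}=x'.
\end{equation}

\subsection{Encoding a counter machine}

Let $\machine$ be a counter machine. We build a TG $\game_\machine$ with six dimensions $(g,s)\in\{0,1\}\times S$, all of window size $3$. Its locations store the current color of each dimension, which is initially $\top$. A dimension \emph{outputs} a word by taking its letters as colors in succession, along a chain of \emph{urgent} locations in which time cannot pass. It keeps its last color until told otherwise. Repeated colors do not affect values.

\subparagraph{Schedules.}
Assign a distinct prime to each counter. A positive integer $n$ \emph{encodes} the counter values given by the exponents of these primes in $n$. To each transition acting on the counter with prime $\pi$, associate a regular set of \emph{schedules} over $\{\rd,\wt\}$:
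\[\text{increment: }(\rd\wt^\pi)^+,\qquad\text{decrement: }(\rd^\pi\wt)^+,\qquad\text{zero test: }\{(\rd\wt)^n\mid \pi\nmid n\}.\]
There is a schedule with $n$ letters $\rd$ if and only if the transition is enabled on the values encoded by $n$. In that case, its number of letters $\wt$ encodes the values after the transition.

\subparagraph{Rounds.}
The game proceeds in rounds of duration $3$, numbered from $0$. In round $\rho$, the dimensions with $g=\rho\bmod 2$ are \emph{writers} and the other three are \emph{readers}. In round $0$, $\player_1$ chooses any control state of $\machine$, and the schedules are the words of $\wt^+$. In each later round, $\player_1$ chooses a transition from the current control state. This choice determines the schedules and the next control state. A round starting at time $b$ runs as follows.
\begin{enumerate}
\item At time $b$, each writer $(g,s)$ takes color $c_s$.
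\item During the open interval $(b,b+1)$, $\player_1$ performs a schedule. Each $\rd$ stands for $3m$ \emph{read steps} and each $\wt$ for $3m$ \emph{write steps}. The steps happen at distinct times chosen by $\player_1$.
\begin{itemize}
\item At the $i$th write step, each writer $(g,s)$ takes color $c_{s+i}$.
\item At the $i$th read step, each reader $(g,s)$ outputs a fixed word $v$ with $y_{s+i-1}h(v)=y_{s+i}$.
\end{itemize}
\item At time $b+1$, the readers take color $\top$. If the schedule is incomplete, time cannot pass beyond $b+1$.
\item At time $b+2$, each writer $(g,s)$ outputs a fixed word of value $x_{s+1}y_s$.
\end{enumerate}

\subparagraph{Challenges.}
In every round except round $0$, $\player_2$ may \emph{challenge} at any time in $(b,b+1)$, from any non-urgent location. Let $\psi$ be the number of read steps performed so far in the round. The reader with $s=s(\psi)$ is \emph{tested}: it outputs a fixed word of value $z$, while the other five dimensions take color $\top$. After a positive delay, and before time $b+1$, $\player_1$ must \emph{release} the tested dimension by giving it color $\top$. Otherwise time cannot pass beyond $b+1$. The rest of the round is canceled, and at time $b+3$ the game starts again from round $0$.

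The locations need to store only the colors, the control state and transition, the stage and parity of the round, the state of a finite automaton for the schedules, and the step counts modulo $3m$. Besides $\gamma$, two clocks suffice: one for the time since the start of the round and one for the time since the last edge. Invariants enforce the deadlines. Challenges are the only edges of $\player_2$. We give each edge its own action. By inserting urgent locations, we also ensure that no edge is a self-loop and that edges with the same source have distinct targets.

Let $\automaton_\machine$ be the TA obtained from $\game_\machine$ by deleting the challenge edges.

\subsection{Correctness}

We first compute the values of the windows. Consider a time-divergent play and an unchallenged round starting at time $b$, with write steps at times $\tau_1<\cdots<\tau_N$. Set $\tau_0=b$ and $\tau_{N+1}=b+1$. For $t\in[b,b+1]$, a \emph{phase} of $t$ is a number $\varphi\in\{0,\ldots,N\}$ with $\tau_\varphi\leq t\leq\tau_{\varphi+1}$. Let $\psi(t)$ be the number of read steps of the next round that occur strictly before time $t+3$.

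\begin{lemma}\label{lem:values}
For each such round and each of its writers $(g,s)$, the following holds.
\begin{enumerate}
\item Let $t\in[b,b+1]$, and suppose that the next round is not challenged before time $t+3$. For each phase $\varphi$ of $t$, a window of value $x_{s+\varphi}y_{s+\psi(t)}$ is opened at time $t$.
\item Suppose that $(g,s)$ is tested in the next round at time $T+3$ and released at time $T+3+\varepsilon$. For each $t\in(T,T+\varepsilon]$ and each phase $\varphi$ of $t$, a window of value $x_{s+\varphi}yz$ is opened at time $t$.
\end{enumerate}
Every window of the play that is not of one of these forms contains $\top$.
\end{lemma}
\begin{proof}
Consider a window opened at time $t\in[b,b+1]$, at a position after stage~1 at which exactly $\varphi$ write steps have taken effect. Up to stuttering, it begins with $c_{s+\varphi}\ldots c_{s+N}$, followed by the word output at time $b+2$. As $3m$ divides $N$, that word has value $x_{s+N+1}y_s$. By Lemma~\ref{lem:cycle}, this part of the window has value $x_{s+\varphi}y_s$. After the outputs of $\psi$ read steps, the value is $x_{s+\varphi}y_{s+\psi}$.

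In item~1 nothing else is output in this dimension before time $t+3$, because $t+3\leq b+4$. In item~2 the window also contains the word of value $z$, but not the release. Moreover $y_{s+\psi}=y$ by~\eqref{eq:shift}, since the tested dimension has $s=s(\psi)$.

For the last claim, the dimension next takes color $\top$ at time $b+4$, at a challenge, or at a release. Call this time $R$. The two items cover all windows opened after stage~1 and up to time $R-3$. A window opened later, but before the dimension takes color $\top$, contains this $\top$. If a round is itself challenged, its writers take color $\top$ less than one time unit after its start, so the windows they open in between contain $\top$. At all remaining positions the current color is $\top$.
\end{proof}

If $\machine$ is immortal, $\player_1$ wins by reading exactly three time units after writing.

\begin{lemma}\label{lem:complete}
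If $\machine$ is immortal, then $\player_1$ wins $\game_\machine$ for the direct objective, and some time-divergent path of $\automaton_\machine$ satisfies that objective.
\end{lemma}
\begin{proof}
Fix an infinite run of $\machine$. In round $0$, $\player_1$ chooses its first control state and performs $\wt^n$, where $n$ encodes its first counter values. In later rounds, it follows the transitions of the run. It performs one read step at time $\tau_i+3$ for each write step $\tau_i$ of the previous round, and places the write steps of the corresponding schedule at distinct times between and after the read steps. After a challenge at time $T+3$, it releases after a delay $\varepsilon>0$ such that $(T,T+\varepsilon]$ contains none of $\tau_1,\ldots,\tau_{N+1}$. It then begins the run again.

At every step, $\player_1$ proposes its next planned action with the remaining delay. If it is responsible for a step, that action is executed, because edges change location and have distinct targets. Only finitely many of its actions occur in a bounded time interval. Hence $\player_1$ is responsible for finitely many steps in every outcome that is not time-divergent.

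Consider a time-divergent outcome. In item~1 of Lemma~\ref{lem:values}, we have $\psi(t)\in\{\varphi-1,\varphi\}$, so the window is good by item~2 of Lemma~\ref{lem:cycle}. In item~2 of Lemma~\ref{lem:values}, the only phase of $t$ is the number $\varphi$ of write steps at times up to and including $T$. When the challenge occurs, all of these have been read, except possibly one at time exactly $T$. So $\varphi\in\{\psi,\psi+1\}$, where $\psi$ is the number of read steps performed. By~\eqref{eq:shift} and~\eqref{eq:witness}, the value is $xyz\in F$. All other windows contain $\top$.

The strategy is thus winning. Its outcome against a passive $\player_2$ gives the required path.
\end{proof}

Conversely, if $\machine$ is not immortal, $\player_1$ must eventually misread a number.

\begin{lemma}\label{lem:sound}
If $\machine$ is not immortal, then $\player_1$ does not win $\game_\machine$ for the prefix-independent objective. If moreover $z=1$, then no time-divergent path of $\automaton_\machine$ satisfies that objective.
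\end{lemma}
\begin{proof}
Consider a time-divergent play with no challenge after some point. Call a round \emph{misread} if its number $N$ of write steps differs from the number $N'$ of read steps of the next round. Infinitely many rounds are misread, since otherwise the rounds from some point on would describe an infinite run of $\machine$.

Take a misread round after the last challenge, starting at time $b$. Follow the next round at time $t+3$, as $t$ increases from $b$ to $b+1$. Let $\varphi$ count the indices $1\leq i\leq N$ with $\tau_i\leq t$, and let $\psi$ count the read steps performed so far. If both change at the same instant, $\varphi$ changes first: it changes when that instant is reached, before the read step is taken.

The difference $\varphi-\psi$ moves in steps of $\pm1$ from $0$ to $N-N'$, which is a non-zero multiple of $3m$. It therefore takes every residue modulo $3m$. Fix a moment in a non-urgent location, at time $T+3$, at which $\varphi-\psi\equiv\delta$. As $\delta\neq0$, we have $b<T<b+1$. For $s=s(\psi)$, equation~\eqref{eq:shift} gives
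\[x_{s+\varphi}=x'\qquad\text{and}\qquad y_{s+\psi}=y.\]

\textbf{Paths.} Let $z=1$. If the chosen moment follows a read step at time $T+3$, take $t$ slightly larger than $T$. Otherwise take $t=T$. In both cases $\varphi$ is a phase of $t$ and $\psi(t)=\psi$. By item~1 of Lemma~\ref{lem:values}, a window of value $x'y\notin F$ is opened at time $t$. Every time-divergent path of $\automaton_\machine$ thus has bad windows at arbitrarily late times.

\textbf{Games.} Suppose that $\player_1$ has a winning strategy. Take a finite play that is consistent with it and ends at the start of a round $0$. Its continuation against a passive $\player_2$ is time-divergent, so it contains a moment as above. Follow this continuation up to that moment, and let $\player_2$ challenge there. This is consistent with the strategy, because the delay of the challenge is at most the delay proposed by $\player_1$, and a tie may be resolved either way.

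Afterwards let $\player_2$ stay passive. Time must progress, so $\player_1$ releases after some delay $\varepsilon>0$ and a new round $0$ starts. For $t$ slightly larger than $T$, the phase of $t$ is $\varphi$. By item~2 of Lemma~\ref{lem:values}, a window of value $x'yz\notin F$ is opened at time $t$.

Repeating this from each new round $0$ yields a time-divergent outcome with bad windows at arbitrarily late times. This contradicts the choice of the strategy.
\end{proof}

The direct objective implies the prefix-independent one. The two lemmas therefore reduce immortality to both variants.

\begin{theorem}\label{thm:undec}
Let $W$ be a window condition with a closing color. If $W$ is not stable, its realizability problem is undecidable. If $W$ is not rectangular, its existence problem is undecidable. Both statements hold for the direct and the prefix-independent variant, with six dimensions of size $3$.
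\end{theorem}

\section{Algorithms and complexity}\label{sec:complexity}

\subsection{Algorithms}

Both algorithms take a product with one monitor per dimension. For games, we must check that the product preserves responsibility for steps.

\begin{lemma}\label{lem:algo}
Fix a window condition $W$ and one of the two variants. If the objective of size $1$ is recognized by a deterministic monitor, then the realizability problem for $W$ is in \textsf{EXPTIME}. If it is recognized by a non-deterministic monitor, then the existence problem for $W$ is in \textsf{PSPACE}.
\end{lemma}
\begin{proof}
For dimension $i$, take a copy of the monitor with its constants multiplied by $\lambda_i$. It reads the initial color at time $0$, and afterwards synchronizes with the edges that change the color $p_i$. The product has $|L|\cdot2^{\mathcal{O}(k)}$ locations and $|C|+\mathcal{O}(k)$ clocks.

\textbf{Games.} Deterministic monitors block no move, so the product and the original game have the same enabled moves. The next product state is determined by the current product state, the elapsed time and the next state of the original game. Projection is therefore a bijection between plays. It preserves the proposed moves, time-divergence and responsibility, and hence winning strategies.

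In dimension $i$, give each step that changes the color the priority of the monitor location reached. Give every other step one of two fixed priorities larger than all of these, even if the monitor location is final and odd otherwise. Then the monitor accepts if and only if the smallest priority seen infinitely often is even. The conjunction of these $k$ conditions is a Streett condition with $\mathcal{O}(k)$ pairs. Index appearance records~\cite{BLV96} turn it into a deterministic parity automaton over locations, with exponentially many states and $\mathcal{O}(k)$ priorities. The bound in Theorem~\ref{thm:known} is then exponential in the size of the instance.

\textbf{Paths.} We need a time-divergent run of the product that satisfies $k$ B\"uchi conditions. This is decided by searching the region graph for a reachable cycle that satisfies these conditions and lets time progress~\cite{AlurD94}. A region of the product has a description of polynomial size, and its successors can be computed in polynomial space. The search can thus be carried out on the fly in polynomial space.
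\end{proof}

\subsection{Conditions without a closing color}

The reduction of Section~\ref{sec:reduction} uses $\top$ to enter and leave the cycle at will. Without it, one cannot even decide whether any trace has only good windows. This rules out a computable classification.

\begin{proposition}\label{prop:meta}
No algorithm determines, given an arbitrary window condition, whether its existence problem for direct objectives is decidable. The same holds for realizability.
\end{proposition}
\begin{proof}
It is undecidable whether a finite set $\Theta$ of Wang tiles admits a doubly periodic tiling of the plane~\cite{GK72}. Take as colors three separators $\#_1,\#_2,\#_3$ and two copies of each tile, so that a tile can be repeated without stuttering. A \emph{row} is $\#_1\#_2\#_3$ followed by a non-empty sequence of tiles that match horizontally, with the last matching the first. Let $W_\Theta$ contain a word if its stutter-free form $w$ satisfies the following regular constraints.
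\begin{itemize}
\item $|w|\geq3$, $|w|\not\equiv2\pmod 3$, and $w$ contains $\#_1$.
\item If $|w|\equiv1\pmod 3$, write $w=aua'$ with colors $a,a'$. Either $a$ and $a'$ are the same separator, or they are tiles and $a'$ fits on top of $a$. If $a=\#_1$, then $au$ is a row.
\end{itemize}
We claim that, for any $\lambda$, some trace has only good windows if and only if $\Theta$ admits a doubly periodic tiling.

Given such a tiling, choose a horizontal period divisible by $3$. List the corresponding rows, of length $N$ including separators, from the bottom up, and set $t_n=n\lambda/N$. All windows have length $N$ or $N+1$ and are good.

Conversely, let a trace have only good windows. It is infinite, since windows of length $1$ are bad. If $t_n=t_{n+1}$ for some $n\geq1$, the windows opened at that time at indices $n-1$, $n$ and $n+1$ have three consecutive lengths, and one of them is bad. So by Lemma~\ref{lem:staircase}, the lengths of consecutive windows differ by exactly $1$. They avoid $2$ modulo $3$, so they alternate between $N$ and $N+1$ for some multiple $N$ of $3$. Hence $a_n\ldots a_{n+N}$ is a window for every $n\geq1$. From some occurrence of $\#_1$ on, the trace is then a sequence of rows of length $N$, each fitting on top of the previous one. Some row repeats, which gives a doubly periodic tiling.

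Now let $W$ be the condition over pairs of colors that requires the first projection to be in $W_\Theta$ and the second to be in $\Wend$ (Example~\ref{ex:end}). If $\Theta$ has no doubly periodic tiling, no time-divergent play satisfies a direct objective over $W$. Both problems then have only negative instances, and are decidable.

Otherwise, take the TA $\automaton_\machine$ built for $\Wend$. Add a first component to the colors, shared by all dimensions, with edges that change it freely at any time. If $\machine$ is immortal, the path from Lemma~\ref{lem:complete} can be interleaved with a trace that is good for $W_\Theta$. If $\player_1$ owns all actions, it wins by following this path. If $\machine$ is not immortal, Lemma~\ref{lem:sound} shows that no time-divergent path satisfies the objective, so $\player_1$ loses against a passive $\player_2$. Both problems for $W$ are thus undecidable.
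\end{proof}

\subsection{Wrap-up}

Our results combine into the following classification.

\begin{theorem}\label{thm:main}
Let $W$ be a fixed stutter-invariant regular language with a closing color. Fix either the direct or the prefix-independent variant.

For timed games, the following are equivalent:
\begin{enumerate}
\item $W$ is stable;
\item the window objective of size $1$ is recognized by a deterministic monitor;
\item the realizability problem for $W$, with any number of dimensions, is in \textsf{EXPTIME};
\item the realizability problem for $W$ with six dimensions of size $3$ is decidable.
\end{enumerate}

For timed automata, the following are equivalent:
\begin{enumerate}
\item $W$ is rectangular;
\item the window objective of size $1$ is recognized by a non-deterministic monitor;
\item the existence problem for $W$, with any number of dimensions, is in \textsf{PSPACE};
\item the existence problem for $W$ with six dimensions of size $3$ is decidable.
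\end{enumerate}

Stability implies rectangularity, and both are decidable from a finite automaton for $W$.
\end{theorem}
\begin{proof}
In each list, item~1 implies item~2 by Theorem~\ref{thm:det} or Theorem~\ref{thm:nondet}. Item~2 implies item~3 by Lemma~\ref{lem:algo}, and item~4 is a special case of item~3. Item~4 implies item~1 by Theorem~\ref{thm:undec}. The last sentence follows from Definition~\ref{def:criteria}.
\end{proof}

Two extensions remain open. One is to classify the problems with fewer than six dimensions, in particular with a single objective. The other is to classify conditions that also inspect the timing of the colors inside a window, and not only their order.

\end{document}
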